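# The Uniform-PAC Complexity of Finite-Horizon Turn-based Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Uniform-PAC learner bounds, for every $\epsilon$ at once, the number of episodes in which it fails to play an $\epsilon$-Nash Equilibrium. We study this number in $N$-player general-sum turn-based stochastic games with $S$ states, $A$ actions and horizon $H$. We give an algorithm that plays deterministic Markov policies and whose bound has leading term $\tilde O(H^3SA\min\{S,H\}/\epsilon^2)$, with $N$ appearing only in logarithms. We prove a matching lower bound, already for two players, for every such learner whose bound grows as $\epsilon^{-2+o(1)}$. Uniform-PAC learning is therefore harder in these games than in Markov Decision Processes, by a factor $\min\{S,H\}$. Regret does not pay this factor: a second algorithm has Nash regret with leading term $\tilde O(\sqrt{H^3SAK})$ over $K$ episodes.

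## KEYWORDS

Multi-agent Learning; Reinforcement Learning; Uniform-PAC; Lower Bounds

## 1 INTRODUCTION

Players who share an unknown environment must explore it before they can settle on a Nash Equilibrium (NE). The Uniform-PAC criterion [2] measures the cost of this exploration over an infinite run. It counts the episodes that miss accuracy $\epsilon$, and asks for one bound valid for all $\epsilon$. For Markov Decision Processes (MDPs) the optimal leading term is $\tilde\Theta(H^3SA/\epsilon^2)$ [3, 4]. Throughout, $\tilde O$ hides powers of logarithms of $N,S,A,H,1/\delta$, and of $1/\epsilon$ or $K$.

Li, Zhou, Ren and Zhu [1] brought this criterion to Finite-horizon Turn-based Stochastic Games (FTSGs). Their main theorem states that their algorithm UBVP has the bound

$$\tilde O\Big(\frac{H^4SA}{\epsilon^2}\min\{S,\;N+\epsilon(N+S^2A)\}\Big). \tag{1}$$

They leave open whether FTSGs have larger lower bounds than MDPs.

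We improve (1) and answer that question. Put $D=\min\{S,H\}$. Our upper bound (Theorem 6.1) is

$$\tilde O\Big(\frac{H^3SAD}{\epsilon^2}+\frac{H^2SA\sqrt{SD}}{\epsilon}\Big). \tag{2}$$

It is at least a factor $H$ below the first branch of (1). Compared with the second branch, it replaces $NH$ by $D$ in the leading term. It also lowers the term $H^4S^3A^2/\epsilon$ to at most $H^2S^2A/\epsilon$.

Our lower bound (Theorem 6.7) is $\Omega(H^3SAD/\epsilon^2)$. It holds once $D$ exceeds a logarithm of the game size, for all learners that play deterministic Markov policies and have the optimal exponent of $1/\epsilon$. So (2) is optimal up to logarithms for $\epsilon\le cH\sqrt{D/S}$, which covers all $\epsilon\le cH$ when $S\le H$.

Section 2 reviews related work, Section 3 fixes the setting, and Section 4 explains the ideas. Section 5 presents the framework, and Section 6 gives two algorithms and the lower bound. Deferred proofs are in the appendices.

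## 2 RELATED WORK

**Markov Decision Processes.** Uniform-PAC was introduced in [2]. For time-dependent dynamics, the bound of ORLC [3] is $\tilde O(H^3SA/\epsilon^2+H^4S^2A/\epsilon)$. Regret and fixed-accuracy PAC bounds are known without lower-order terms [6], also for many reward functions at once [7]. We use the total-variance argument familiar from [5] and doubling batches as in [6]. Replaying a policy to obtain fresh samples appears in [7]. The tree and waiting actions in our lower bound are adapted from [4].

**Stochastic games.** We keep the central idea of [1]: each player is optimistic given the actions already chosen at greater depths. At a fixed accuracy, Liu et al. [8] obtain $\tilde O(H^3SA_1A_2/\epsilon^2)$ for zero-sum games and $\tilde O(H^4S^2\prod_iA_i/\epsilon^2)$ for general-sum games, where player $i$ has $A_i$ actions. The bound of [9] for Markov coarse correlated equilibria is also quadratic in $S$. We know of no earlier Uniform-PAC improvement of (1) for general-sum FTSGs.

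**Adaptive data analysis.** Correcting a public estimate only when a query exposes an error is due to Hardt and Rothblum [10]. Protecting a holdout set by counting short transcripts comes from [11, 12]. Recent correction schemes include [13, 14]. We combine these ideas into a chain of holdouts with a variance-sensitive guarantee, which we prove directly.

**Combinatorial tools.** Lemma 6.2 is a form of the max-plus Helly theorem [15]. Lemma 6.4 uses a variant of Goemans' lemma on geometrically decreasing sums, reported in [16]. We prove the versions we need.

## 3 PROBLEM FORMULATION

### 3.1 Finite-horizon Turn-based Stochastic Games

We use the model of [1]. There are $N$ players, $S$ states, at most $A$ actions per state, and $H$ steps per episode. Each state belongs to one player.

A *node* $s$ is a state together with its depth, and each episode starts at the node $s_1$. A *pair* is a node with an action, $x=(s,a)$. There are at most $M=SAH$ pairs. Playing $x$ gives a random reward vector in $[0,1]^N$ with mean $r(x)$, and a next node drawn from $P_x$. Both are observed, while $r$ and $P$ are unknown. All values vanish at depth $H+1$.

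A *policy tuple* $\pi$ chooses one action at every node. Its values for player $i$ are $V_i^\pi$ and $Q_i^\pi$, and it visits $x$ with probability $d^\pi(x)$. For a function $f$ on pairs, define

$$\mathsf M_i^\pi f(s)=\begin{cases}\max_af(s,a)&\text{if $s$ belongs to player $i$,}\\ f(s,\pi(s))&\text{otherwise.}\end{cases}$$

The best-response values satisfy $Q_i^{\dagger\pi}(x)=r_i(x)+P_x^\top V_i^{\dagger\pi}$ and $V_i^{\dagger\pi}=\mathsf M_i^\pi Q_i^{\dagger\pi}$.

### 3.2 Nash Equilibrium

Let $\mathrm{Gap}(\pi)=\max_i\big(V_i^{\dagger\pi}(s_1)-V_i^\pi(s_1)\big)$. The tuple $\pi$ is an **$\epsilon$-NE** if $\mathrm{Gap}(\pi)\le\epsilon$.

### 3.3 Performance Measurements

Before each episode a learner selects a policy tuple, possibly at random. Let $L^\epsilon$ count the episodes of the infinite run whose tuple is not an $\epsilon$-NE. The learner is **Uniform-PAC with bound $F$** if, in every game of the given size, with probability at least $1-\delta$ we have $L^\epsilon\le F(\epsilon)<\infty$ for all $\epsilon>0$.

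The **Nash regret** is the sum of the gaps over the first $K$ episodes. The total regret of [1] is at most $N$ times this quantity.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 4 EXPLORATION IN FTSG

This section is motivation only.

### 4.1 The target depends on the data

In an MDP, optimism needs concentration along one fixed vector $V^*$. In a game the target $V_i^{\dagger\pi}$ depends on $\pi$, and so on the data. The analysis in [1] applies a fixed-vector inequality to this target (its event $F_5$). We do not see how to justify that step, and we do not use it. Uniform concentration avoids the issue but costs a factor $S$. Our estimator instead validates $T$ adaptively chosen vectors at a cost of about $\log T$.

### 4.2 The run never ends

Optimism can alternate between tied actions forever. Each alternation may change the other players' values substantially, so the number of value vectors could be exponential in $S$. We break near-ties so that $(NSAH)^{O(H)}$ vectors suffice for the whole run. This gives $\log T=\tilde O(H)$.

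### 4.3 Many equilibria must be visited

We construct a game whose accurate equilibria encode the order of magnitude of a tiny parameter, yet rarely sample that parameter. As the required accuracy improves, a learner must pass through $2^{\Omega(D)}$ such encodings. Other actions must be evaluated against all of them, which takes $\Omega(D)$ times more samples.

## 5 VALIDATING THE VALUES FOR PLAYERS

### 5.1 VVP procedure

Our framework, *Validating the Values for Players* (VVP), takes a cap $\bar n$, which is a power of two or $\infty$, and a test budget $T$. Put

$$R=\lceil\log_2(2S)\rceil,\qquad \ell_n=\ln\frac{20NS^2AH(R+1)(1+\log_2n)^2}{\delta},$$

$$\nu=6(R+1)+3\ell_1,\qquad \Lambda=\ln(12T).$$

The ratio $\ell_n/n$ decreases along powers of two. In the *test-free mode* we set $\Lambda=S$ instead and declare every test passed.

**Rounds and levels.** A *round* plays one tuple for two episodes. From the first we keep only the visit counts, accumulated in $t(x)$. From the second we append each observation to a list for its pair. This keeps the stored samples from influencing the update times.

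For $n=1,2,4,\dots$, *level $n$* of $x$ opens when $t(x)\ge\nu n$. It takes the next $(R+1)n$ list entries and splits them into blocks $0,\dots,R$ of size $n$. If entries are missing, the learner plays arbitrarily from then on.

Let $n(x)$ be the highest open level, with $n(x)=1$ if none is open. Call $x$ *saturated* if $n(x)\ge\bar n$.

**The estimator.** Each level $n\le\bar n$ has an estimator, and each pair uses its most recent one. Let $Y_j$ be the empirical next-state distribution of block $j$, and let $\hat r$ be the mean reward of block $0$. Put

$$q=2Y_0+8\ell_n/n,\qquad E_j=Y_j-Y_{j-1},\qquad \alpha=8\sqrt{\Lambda\ell_n/n}.$$

For $v\in[0,H]^S$, let $v^\circ$ be $v$ minus its $q$-weighted average, and let $\|v\|^2=\sum_sq(s)v^\circ(s)^2$. The estimator stores vectors $c_1,\dots,c_R$, initially zero, and predicts

$$\hat P(v)=Y_0^\top v+\sum_{j=1}^Rc_j^\top v^\circ .$$

> **Algorithm 1: Test$(v)$**
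>
> 1. If $|(E_j-c_j)^\top v^\circ|\le\alpha\|v\|$ for every $j$, return *pass*.
> 2. Otherwise take the smallest violating $j$, and let $\sigma$ be the sign of $(E_j-c_j)^\top v^\circ$.
> 3. For every $s$, add $\sigma\alpha q(s)v^\circ(s)/\|v\|$ to $c_j(s)$ and clip it to $[-q(s),q(s)]$. Return *fail*.

After $T$ tests an estimator passes everything without checking. We will show that this budget is never exceeded.

**Optimistic values.** Define the bonus

$$\beta(v)=10R\sqrt{\Lambda\ell_n/n}\,\|v\|+H\Lambda\ell_n/n+\sqrt{\ell_n/n}.$$

For a tuple $\pi$, define $\bar Q_i^\pi$ and $\bar V_i^\pi=\mathsf M_i^\pi\bar Q_i^\pi$ by backward induction. Let $x$ have depth $h$. If it has no open level, set $\bar Q_i^\pi(x)=H-h+1$. Otherwise let $v$ be $\bar V_i^\pi$ at depth $h+1$, and compute $\hat r_i+\hat P(v)+\beta(v)$ with the estimator of $x$. Round this up to a multiple of $1/\bar n$ if $\bar n<\infty$, and clip it to $[0,H-h+1]$. The result is $\bar Q_i^\pi(x)$, which depends on $\pi$ only at depths greater than $h$.

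> **Algorithm 2: VVP**
>
> 1. *Rebuild.* Construct a family of at most $M$ tuples.
> 2. *Validate.* For each tuple $\pi$ in the family, player $i$, and pair with an open level, test $\bar V_i^\pi$ at the next depth. At the first failure, go to step 1.
> 3. *Stage.* Play rounds with tuples from the family until a stopping condition holds. Go to step 1.

Section 6 specifies the families and stopping conditions. A stage always stops when a level $n\le\bar n$ opens.

### 5.2 Analysis for VVP

The first two lemmas are proved in Appendix A.

**Lemma 5.1 (Adaptive validation).** *Suppose an estimator of $x$ at level $n$ receives at most $T$ tests. Each tested vector may depend on the earlier test outcomes and corrections, and on side information independent of blocks $1,\dots,R$. With probability at least $1-5(R+1)Se^{-\ell_n}$:*

1. *at most $RS$ tests fail;*
2. *whenever $v$ passes, $|\hat P(v)-P_x^\top v|\le10R\sqrt{\Lambda\ell_n/n}\,\|v\|+H\Lambda\ell_n/n$;*
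3. *$\|v\|^2\le3\mathrm{Var}_{P_x}(v)+12SH^2\ell_n/n$ for all $v\in[0,H]^S$.*

*The same holds in the test-free mode, for any number of tests.*

Let $d_k$ and $n_k$ denote the visit probabilities and levels in round $k$.

**Lemma 5.2 (Good event).** *With probability at least $1-\delta$, all of the following hold.*

1. *No list entries are ever missing.*
2. *Every estimator satisfies Lemma 5.1 on its first $T$ tests.*
3. *In block $0$ of every level $n$, each empirical mean reward and transition probability has error at most $\sqrt{\ell_n/n}$.*
4. *For every pair $x$ and level $n$, $\sum_{k:\,n_k(x)=n}d_k(x)\le5\nu n$.*

All upper-bound arguments below take place on this event. Define

$$U_k=\sum_xd_k(x)\,\ell_{n_k(x)}/n_k(x).$$

Given $u>0$, let $m$ be the least power of two with $H\ell_m/m\le u/2$. Levels above $m$ contribute at most $u/2$ to $U_k$. Part 4 therefore gives

$$\#\{k:U_k>u\}\le 10\,\nu M\ell_m(1+\log_2m)/u=\tilde O(M/u). \tag{3}$$

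**Lemma 5.3 (Optimism).** *Suppose no test budget is exceeded. Let $\pi$ be played in round $k$, and put $\xi_i(x)=\bar Q_i^\pi(x)-r_i(x)-P_x^\top\bar V_i^\pi$. Then $0\le\xi_i\le H$, $Q_i^{\dagger\pi}\le\bar Q_i^\pi$, and*

$$\sum_{x\text{ unsaturated}}d_k(x)\xi_i(x)\le CRH\Big(\sqrt{\Lambda U_k}+(\sqrt{S\Lambda}+\Lambda)U_k\Big). \tag{4}$$

*Proof.* Every vector used by $\pi$ has passed its test under the current corrections. Hence $0\le\xi_i(x)\le H$, and $\xi_i(x)\le2\beta+1/\bar n$ if $x$ has an open level. Backward induction gives $Q_i^{\dagger\pi}\le\bar Q_i^\pi$.

Write $\bar V=\bar V_i^\pi$. For unsaturated $x$ and $n=n(x)$, part 3 of Lemma 5.1 gives

$$\xi_i(x)\le CR\Big(\sqrt{\Lambda(\mathrm{Var}_{P_x}(\bar V)+1)\ell_n/n}+H(\sqrt{S\Lambda}+\Lambda)\ell_n/n\Big).$$

This also holds, trivially, when no level is open. Along an episode $(s_h,x_h)_h$ of $\pi$ we have $\bar V(s_h)\ge P_{x_h}^\top\bar V\ge0$. Therefore

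$$\sum_xd_k(x)\mathrm{Var}_{P_x}(\bar V)\le\mathbb E\sum_h\big[\bar V(s_h)^2-(P_{x_h}^\top\bar V)^2\big]\le2H\,\mathbb E\sum_h\big[\bar V(s_h)-\bar V(s_{h+1})\big]\le2H^2.$$

The Cauchy–Schwarz inequality now gives (4). □

## 6 TWO ALGORITHMS BASED ON VVP, AND A LOWER BOUND

### 6.1 A Uniform-PAC algorithm

Set

$$Z=(120NSAH)^H,\qquad \bar n=2^Z,\qquad T=Z^5,$$

and use the test-free mode if $S\le H$.

**Estimates beyond the cap.** Let $\gamma(x)=\sqrt{\ell_m/m}$ with $m=\max\{n(x),\bar n\}$. It never increases, and its initial value is $\bar\gamma=\sqrt{\ell_{\bar n}/\bar n}$. The *current radius* is $b(x)=10SH\gamma(x)$.

For saturated $x$, let $\tilde r(x)$ and $\tilde P_x$ be the empirical estimates from block $0$ of level $n(x)$. We also keep numbers $\rho(x,s')$, initially zero. The first time that $x$ is saturated and $\tilde P_x(s')\ge2\gamma(x)$, set $\rho(x,s')=2\tilde P_x(s')$ permanently. Part 3 of Lemma 5.2 gives

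$$\rho(x,s')\le4P_x(s'),\qquad P_x(s')\le\rho(x,s')+3\gamma(x)\quad\text{for saturated }x. \tag{5}$$

**Auxiliary values.** For each tuple $\pi$ and player $i$ we define $G$, $\tilde G$ and $B$, suppressing these two indices. At unsaturated pairs all three equal $\bar Q_i^\pi$. At saturated pairs,

$$G(x)=r_i(x)+P_x^\top G,\qquad \tilde G(x)=\tilde r_i(x)+\tilde P_x^\top\tilde G,\qquad B(x)=r_i(x)+P_x^\top B.$$

At nodes, $G(s)=G(s,\pi(s))$, $\tilde G(s)=\tilde G(s,\pi(s))$ and $B(s)=\mathsf M_i^\pi B(s)$. All these values lie in $[0,H]$. The learner computes only $\tilde G$.

**Active actions and widths.** A rebuild assigns to each tuple $\pi$ and node a set of *active* actions. For any positive vector $b$, these sets define widths

$$\omega^\pi(x;b)=\max\Big\{b(x),\ \max_{s'}30S\rho(x,s')\,\omega^\pi(s';b)\Big\},\qquad \omega^\pi(s;b)=\max_{a\text{ active}}\omega^\pi(s,a;b).$$

Widths vanish at depth $H+1$.

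The sets are built backward, using the current radius. At a node $s$, start with all actions and use the values $\tilde G$ of its owner. While two remaining actions satisfy

$$\tilde G(s,a')-\tilde G(s,a)>3\max_{a''\text{ remaining}}\omega^\pi(s,a'';b),$$

delete $a$. The survivors are active. They depend on $\pi$ only at greater depths. Call $\pi$ *admissible* if it chooses an active action at every node.

A *path* $\tau$ is a sequence of pairs at consecutive depths, and $e(\tau)$ is its last pair. Its weight $w(\tau)$ is the product of $30S\rho(x,s')$ over its transitions. Thus $\omega^\pi(s;b)$ is the maximum of $w(\tau)b(e(\tau))$ over paths from $s$ that use active actions.

**The family.** A *candidate* $(\pi,\tau)$ is an admissible tuple together with a path from $s_1$ that follows it. The candidate *fits* $b$ if

$$\omega^\pi(s_1;b)\le w(\tau)\,b(e(\tau)).$$

A rebuild selects at most $M$ candidates such that every positive vector $b$ is fitted by one of them. Lemma 6.2 shows that this is possible. Each round plays the tuple of a selected candidate that fits the current radius.

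**Stopping conditions.** After the updates of a round, the stage stops if

- (a) a level $n\le\bar n$ has opened, or
- (b) an entry of $\rho$ has been set, or
- (c) for some selected $\pi$ and node $s$, the owner's values $\tilde G$ of two active actions differ by more than $12\,\omega^\pi(s;b)$.

**Theorem 6.1 (Uniform-PAC bound).** *Let $\delta\in(0,1)$ and $D=\min\{S,H\}$. With probability at least $1-\delta$, this algorithm satisfies, for all $\epsilon>0$,*

$$L^\epsilon\le\Big(\frac{H^3SAD}{\epsilon^2}+\frac{H^2SA\sqrt{SD}}{\epsilon}\Big)\,\mathrm{polylog}\Big(N,S,A,H,\frac1\delta,\frac1\epsilon\Big).$$

#### 6.1.1 Proof

We use four lemmas, proved in Appendix B.

**Lemma 6.2 (Small families).** *The required family of at most $M$ candidates exists.*

**Lemma 6.3 (Widths).** *Fix a stage, a selected tuple $\pi$ and a player. Let $b$ be the current radius.*

1. *Before each round, and when the stage stops through (c) alone, $|\tilde G(x)-G(x)|\le\omega^\pi(x;b)$ for all $x$.*
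2. *Before each round, $0\le B(s)-G(s)\le15\,\omega^\pi(s;b)$ for all $s$.*

**Lemma 6.4 (Few rebuilds).** *The infinite run has at most $2Z^4$ rebuilds, and no test budget is exceeded.*

**Lemma 6.5 (Gap).** *The tuple $\pi$ played in round $k$ satisfies*

$$\mathrm{Gap}(\pi)\le CRH\Big(\sqrt{\Lambda U_k}+(\sqrt{S\Lambda}+\Lambda)U_k\Big)+CZ^5\min\{\bar\gamma,\sqrt{U_k}\}. \tag{6}$$

*Proof of Theorem 6.1.* We may assume $\epsilon\le H$. Put $\iota=\ln(3NSAH^2/(\epsilon\delta))$, so that $R\le C\iota$ and $\Lambda\le CD\iota$. If round $k$ has gap above $\epsilon$, one of the two terms in (6) exceeds $\epsilon/2$.

If the first term does, then

$$U_k>c\min\Big\{\frac{\epsilon^2}{R^2H^2\Lambda},\ \frac{\epsilon}{RH(\sqrt{S\Lambda}+\Lambda)}\Big\}.$$

By (3) and $H/\epsilon\le H^2/\epsilon^2$, the number of such rounds is at most (2).

If the second term does, then $\epsilon<CZ^5\bar\gamma$. Since $\ell_{\bar n}\le C\ln(Z/\delta)$, this gives $2^Z\le CZ^{11}/(\epsilon^2\delta)$, and hence $Z\le C\iota$. We also have $\epsilon<CZ^5\sqrt{U_k}$, so $U_k>c\epsilon^2/\iota^{10}$. By (3), there are $\tilde O(M/\epsilon^2)$ such rounds.

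Each round has two episodes, and the good event does not depend on $\epsilon$. □

### 6.2 An algorithm with High Probability Regret Bound

Given $K$, take $\bar n=\infty$ and $T=\lceil N(1+M(1+\log_2K)(1+RS))\rceil$. The family is the single greedy tuple of [1]: working backward, the owner $i$ of each node chooses an action maximizing $\bar Q_i^\pi$. A stage stops only when a level opens. This algorithm uses polynomially many arithmetic operations.

**Theorem 6.6 (Regret bound).** *With probability at least $1-\delta$, the Nash regret over $K$ episodes is $\tilde O\big(\sqrt{H^3SAK}+H^2S^{3/2}A\big)$.*

*Proof.* At most $M(1+\log_2K)$ estimators are created, and each causes at most $1+RS$ rebuilds. So the budget suffices. For the greedy tuple, $\bar V_i^\pi(s)=\bar Q_i^\pi(s,\pi(s))$ for every player and node. Hence

$$V_i^{\dagger\pi}(s_1)-V_i^\pi(s_1)\le\bar V_i^\pi(s_1)-V_i^\pi(s_1)=\sum_xd^\pi(x)\xi_i(x).$$

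Part 4 of Lemma 5.2 gives $\sum_kU_k=\tilde O(M)$. Sum (4) over the rounds and apply Cauchy–Schwarz. □

### 6.3 A matching lower bound

**Theorem 6.7 (Lower bound).** *There are absolute constants $C,c>0$ with the following property. Let $N,A\ge2$, $\min\{S,H\}\ge C\ln(SAH)$ and $\delta\le1/4$. Suppose a learner is Uniform-PAC with bound $F$, and*

$$\limsup_{\epsilon\to0}\frac{\ln F(\epsilon)}{\ln(1/\epsilon)}\le2. \tag{7}$$

*Then for every $0<\epsilon\le H/512$,*

$$F(\epsilon)\ge c\,\frac{H^3SA\min\{S,H\}}{\epsilon^2}.$$

Condition (7) allows any dependence on $N,S,A,H,\delta$ and any power of $\log(1/\epsilon)$. Both (1) and (2) satisfy it. The proof is in Appendix C.

## 7 DISCUSSION

**Computation and logarithms.** The Uniform-PAC algorithm searches over all policy tuples, so Theorem 6.1 is a statement about samples only. The large number $Z$ enters the count only at accuracies where $Z\le C\iota$, and it is paid for by a fixed power of $\iota$. We have not optimized that power.

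**Remaining cases.** When $S>H$ and $\epsilon>H^{3/2}/\sqrt S$, the second term of (2) dominates, and we do not know whether it is necessary. The lower bound uses general-sum payoffs and the deterministic Markov policies of [1]. It makes no claim about zero-sum games or mixed policies.

## 8 CONCLUSIONS

Among learners with the optimal exponent of $1/\epsilon$, the leading term of the Uniform-PAC complexity of FTSGs is $\tilde\Theta(H^3SA\min\{S,H\}/\epsilon^2)$. A second player costs a factor $\min\{S,H\}$, and further players cost only logarithms. The leading term of the regret stays at the single-agent rate.

## REFERENCES

[1] J. Li, Y. Zhou, T. Ren, J. Zhu. Exploration Analysis in Finite-Horizon Turn-based Stochastic Games. UAI 2020. Bound (1) and the event $F_5$ are quoted from Theorem 6.1 and Appendix B of the manuscript version.

[2] C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and Regret: Uniform PAC Bounds for Episodic Reinforcement Learning. NeurIPS 2017.

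[3] C. Dann, L. Li, W. Wei, E. Brunskill. Policy Certificates: Towards Accountable Reinforcement Learning. ICML 2019.

[4] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic Reinforcement Learning in Finite MDPs: Minimax Lower Bounds Revisited. ALT 2021.

[5] M. G. Azar, I. Osband, R. Munos. Minimax Regret Bounds for Reinforcement Learning. ICML 2017.

[6] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the Sample Complexity of Online Reinforcement Learning. arXiv:2307.13586.

[7] Z. Chen, Z. Zhang. Optimal Multi-Reward Reinforcement Learning. arXiv:2609.36486.

[8] Q. Liu, T. Yu, Y. Bai, C. Jin. A Sharp Analysis of Model-based Reinforcement Learning with Self-Play. ICML 2021.

[9] Q. Cui, K. Zhang, S. S. Du. Breaking the Curse of Multiagents in a Large State Space: RL in Markov Games with Independent Linear Function Approximation. arXiv:2302.03673.

[10] M. Hardt, G. Rothblum. A Multiplicative Weights Mechanism for Privacy-Preserving Data Analysis. FOCS 2010.

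[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in Adaptive Data Analysis and Holdout Reuse. NeurIPS 2015.

[12] A. Blum, M. Hardt. The Ladder: A Reliable Leaderboard for Machine Learning Competitions. ICML 2015.

[13] J. S. Huh. Efficient Adaptive Data Analysis over Dense Data Distributions. arXiv:2602.07732.

[14] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive Data Analysis and Adversarial Robustness on Insertion-Deletion Streams. arXiv:2611.08699.

[15] S. Gaubert, F. Meunier. Carathéodory, Helly and the Others in the Max-Plus World. arXiv:0804.1361.

[16] T. Radzik. Fractional Combinatorial Optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 1998.

## A PROOFS FOR SECTION 5

### A.1 Proof of Lemma 5.1

Write $P=P_x$, $\ell=\ell_n$ and $\|u\|_*^2=\sum_su(s)^2/q(s)$.

**Step 1: coordinate bounds.** By Bernstein's inequality, except with probability $2(R+1)Se^{-\ell}$, every block satisfies

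$$|Y_j-P|\le\sqrt{2P\ell/n}+2\ell/(3n)\le P/2+2\ell/n$$

in every coordinate. In particular $P\le2Y_0+4\ell/n$ and $(Y_j-P)^2\le(4\ell/n)(P+\ell/n)$. It follows that

$$P+\ell/n\le q\le3P+12\ell/n,\qquad |E_j|\le q,\qquad \|Y_j-P\|_*^2\le4S\ell/n. \tag{8}$$

Since $\|v\|^2=\min_z\sum_sq(s)(v(s)-z)^2$, taking $z=P^\top v$ proves part 3. Cauchy–Schwarz gives $|(Y_0-P)^\top v|\le2\sqrt{S\ell/n}\,\|v\|$, which settles the test-free mode.

**Step 2: each failure makes progress.** Let $m_j$ be the number of failures with index $j$, and put $m_{R+1}=0$. Before clipping, such a failure lowers $\|E_j-c_j\|_*^2$ by at least $2\alpha^2-\alpha^2$. Clipping cannot increase this distance, because $|E_j|\le q$. For the final $c_j$ and $f=c_j/q$ we obtain

$$m_j\alpha^2\le\|E_j\|_*^2-\|E_j-c_j\|_*^2=2E_j^\top f-q^\top f^2,\qquad |f|\le1. \tag{9}$$

By (8), $\|E_j\|_*^2\le16S\ell/n$. Thus $m_j\le S/4$, which proves part 1.

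**Step 3: failures decay along the chain.** Fix $2\le j\le R$. Condition on the side information and on all blocks except $j-1$ and $j$. This fixes $q$, and we may assume $P\le q$.

Take a fixed $f$ with $|f|\le1$, and independent $X,X'\sim P$. The variable $W=(f(X')-f(X))/4$ is symmetric and $|W|\le1/2$. Hence $\mathbb Ee^W\le1+\mathbb EW^2\le\exp(q^\top f^2/8)$. Multiplying over $n$ pairs of samples gives

$$\mathbb E\exp\Big(\frac n8\big(2E_j^\top f-q^\top f^2\big)\Big)\le1. \tag{10}$$

A *record* is a list of entries, each giving a test number, an index in $\{j-1,j,j+1\}\cap[1,R]$ and a sign. There are at most $(6T)^m$ records of length $m$. Given a record, simulate the interaction as follows. At a listed test, apply the listed correction (no correction if $\|v\|=0$) and return *fail*. At any other test, run Algorithm 1 while ignoring the indices $j-1,j,j+1$.

This simulation never uses $Y_{j-1}$ or $Y_j$, so each record determines a fixed final vector $f$. The record of the actual failures at these three indices reproduces the actual run.

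Apply Markov's inequality to (10), with failure probability $e^{-\ell}(12T)^{-m}$ for each record of length $m$. The total is at most $2e^{-\ell}$. Outside this event, (9) gives

$$8\Lambda\ell\,m_j\le(m_{j-1}+m_j+m_{j+1})\Lambda+\ell,\qquad\text{so}\qquad 7m_j\le m_{j-1}+m_{j+1}+1.$$

Take a union bound over $j$, and put $\mu_j=\max_{j'\ge j}m_{j'}$. Then $7\mu_j\le2\mu_{j-1}+1$. These numbers are nonnegative integers, so $\mu_j\le\mu_{j-1}/2$. Since $\mu_1\le S/4$, we conclude that $m_R=0$.

**Step 4: the last block is accurate.** Consider the run that always ignores index $R$. Its at most $T$ vectors are independent of $Y_R$. By Bernstein's inequality, except with probability $2Te^{-\Lambda\ell}\le e^{-\ell}$, each of them satisfies

$$|(Y_R-P)^\top v|\le\sqrt{2\mathrm{Var}_P(v)\Lambda\ell/n}+H\Lambda\ell/n.$$

When $m_R=0$ this run is the actual run. By (8), $\mathrm{Var}_P(v)\le\|v\|^2$. If $v$ passes, then

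$$|\hat P(v)-Y_R^\top v|=\Big|\sum_j(c_j-E_j)^\top v^\circ\Big|\le R\alpha\|v\|.$$

Adding the two bounds proves part 2. The failure probabilities sum to at most $5(R+1)Se^{-\ell}$. □

### A.2 Proof of Lemma 5.2

Let $I_k$ and $I'_k$ indicate a visit to $x$ in the two episodes of round $k$. Given the past, they are independent Bernoulli variables with mean $d=d_k(x)$. Therefore

$$\mathbb Ee^{I_k/3-I'_k}\le e^{d(e^{1/3}+e^{-1}-2)}\le1,\qquad \mathbb Ee^{d/2-I_k}\le e^{d(e^{-1}-1/2)}\le1.$$

Let $t'(x)$ be the length of the list. Apply the maximal inequality for nonnegative supermartingales. Except with probability $2e^{-\ell_1}$, after every round $k$ we have

$$t'(x)\ge t(x)/3-\ell_1,\qquad \sum_{k'\le k}d_{k'}(x)\le2t(x)+2\ell_1.$$

When level $n$ opens, the first inequality gives $t'(x)\ge2(R+1)n$. This proves part 1. If $n_k(x)=n$, then $t(x)<2\nu n$ before round $k$. So $\sum_{k'\le k}d_{k'}(x)\le4\nu n+2\ell_1+1\le5\nu n$, which proves part 4.

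For parts 2 and 3, draw an infinite i.i.d. list for every pair in advance. Second episodes reveal its entries in order, and first episodes use independent randomness. Consider the ideal learner that may read entries before they are revealed. Under part 1 it coincides with the real learner.

The ideal learner's decisions do not depend on which entries have been revealed. They depend on blocks $1,\dots,R$ of an estimator only through that estimator's test outcomes and corrections. So Lemma 5.1 applies to each estimator. Part 3 is Hoeffding's inequality. The total failure probability is at most

$$M\sum_{n=1,2,4,\dots}\big(5(R+1)S+2N+2S+2\big)e^{-\ell_n}\le\delta.\qquad□$$

## B SUPPLEMENTARY RESULTS FOR SECTION 6.1

### B.1 Proof of Lemma 6.2

Given $b$, build $\pi$ backward by choosing an active action of largest width at every node. Then $\omega^\pi(s_1;b)$ is attained by a path that follows $\pi$. So every $b$ is fitted by some candidate.

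There are finitely many candidates. Take a family that fits every $b$ and is minimal under inclusion. Suppose two of its members have paths ending at the same pair $y$. By minimality, there are vectors $b^1$ and $b^2$ fitted only by the first and only by the second of these members. Fitting is invariant under scaling, so we may assume $b^1(y)=b^2(y)$.

Let $b$ be their coordinatewise maximum. Widths are monotone in $b$, so a member that fits neither $b^1$ nor $b^2$ does not fit $b$. The first member does not fit $b$ either, because it does not fit $b^2$, while $b\ge b^2$ and $b(y)=b^2(y)$. The same argument applies to the second member. So no member fits $b$, a contradiction.

The paths therefore end at distinct pairs, and there are at most $M$ of them. □

### B.2 Proof of Lemma 6.3

During a stage, $G$, $B$, $\rho$ and the active sets are fixed. Write $\omega(\cdot)=\omega^\pi(\cdot\,;b)$. Admissibility gives $\omega(s,\pi(s))\le\omega(s)$.

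**Part 1.** Use backward induction. At an unsaturated pair, $\tilde G=G$. At a saturated pair,

$$\tilde G(x)-G(x)=(\tilde r_i-r_i)(x)+(\tilde P_x-P_x)^\top\tilde G+P_x^\top(\tilde G-G).$$

By (5), its absolute value is at most

$$5SH\gamma(x)+\sum_{s'}\rho(x,s')\omega(s')\le\omega(x)/2+\omega(x)/30\le\omega(x).$$

**Part 2.** Clearly $G\le B$. We prove $B(x)-G(x)\le\omega(x)$ and $B(s)-G(s)\le15\omega(s)$ by backward induction, for all rounds of the stage together. The first round uses the same data as the rebuild.

At an unsaturated pair, $B=G$. At a saturated pair, (5) gives

$$B(x)-G(x)\le3SH\gamma(x)+15\sum_{s'}\rho(x,s')\omega(s')\le\omega(x).$$

At a node of another player, the claim follows by taking $x=(s,\pi(s))$.

Now let $s$ belong to player $i$. Suppose the rebuild deleted $a$ because of $a'$, and let $\omega_0$ be the largest remaining width at that moment. With the estimates of that time,

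$$B(s,a)\le\tilde G(s,a)+2\omega_0<\tilde G(s,a')-\omega_0\le G(s,a')\le B(s,a').$$

Hence every maximizer $a^*$ of $B(s,\cdot)$ is active. Condition (c) is false before each round, so

$$B(s)=B(s,a^*)\le\tilde G(s,a^*)+2\omega(s)\le\tilde G(s,\pi(s))+14\omega(s)\le G(s)+15\omega(s).\qquad□$$

### B.3 Proof of Lemma 6.4

**Value differences have few scales.** For a path $\tau$, let $P(\tau)$ be the product of its true transition probabilities. Consider the real numbers $P(\tau)r_i(e(\tau))$ and $P(\tau)/\bar n$, over all paths and players. They are fixed by the game, and there are at most $(N+1)H^2(SA)^H\le Z$ of them.

Expand $G$ along paths, stopping at the first unsaturated pair. The value at that pair is a multiple of $1/\bar n$ in $[0,H]$. So every difference $g=|G(s,a)-G(s,a')|$, for any stage, tuple and player, is an integer combination of these fixed numbers. Its coefficients are at most $H\bar n$ in absolute value.

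Call $\lfloor\log_2(g/5)\rfloor$ the *scale* of a difference $g>0$. Take $m$ differences with distinct scales of the same parity. In increasing order, each is more than twice the previous one, so their $2^m$ subset sums are distinct. These sums are integer combinations with coefficients at most $mH\bar n$ in absolute value. Thus

$$2^m\le(2mH\bar n+1)^Z.$$

Using $\log_2m\le2\sqrt m$, we get $m\le2Z^2+2Z\sqrt m\le4Z^2+m/2$. So $m\le8Z^2$, and there are at most $16Z^2$ scales.

**Stages stopped by (c) alone.** Let $g$ be the difference in $G$ between the two actions that trigger (c). Let $\omega_0$ and $\omega_1$ be the widths of their node at the rebuild and at the stop. Both actions survived the rebuild, so part 1 of Lemma 6.3 gives $g\le5\omega_0$. The same lemma and (c) give $g>10\omega_1$. The scale $j$ of $g$ therefore satisfies

$$\omega_1<2^j\le\omega_0.$$

Take a path $\tau$ attaining $\omega_0$. During this stage, $w(\tau)b(e(\tau))$ falls from at least $2^j$ to below $2^j$. Charge the stage to $(\tau,j)$. A positive weight never changes and $b$ never increases, so $(\tau,j)$ is charged at most once. There are at most $16Z^3$ such stages.

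**All rebuilds.** There are at most $M(Z+1)$ estimators. Each is created once and fails at most $RS$ tests. Condition (b) occurs at most $MS$ times. The number of rebuilds is therefore at most

$$1+M(Z+1)(1+RS)+MS+16Z^3\le2Z^4.$$

Each rebuild leads to at most $MN$ tests of any one estimator, and $2MNZ^4\le T$. □

### B.4 Proof of Lemma 6.5

Lemma 6.4 allows us to use Lemma 5.3. Fix a player and drop the indices $i,\pi$.

Every saturated pair satisfies $\xi(x)\le CZ^2\bar\gamma$. If $\bar\gamma\ge1$, this follows from $\xi\le H$. Otherwise it follows from $\xi\le2\beta+1/\bar n$, using $\|v\|\le4H\sqrt S$ and $RH,S,\Lambda\le Z$.

By (5), $w(\tau)\le(120S)^HP(\tau)\le ZP(\tau)$. So every width is at most $Z^2\bar\gamma$. The played candidate fits the current radius and its path follows $\pi$, so

$$\omega(s_1)\le Z^2\sum_xd_k(x)\gamma(x). \tag{11}$$

Backward induction gives $Q^\dagger\le B$ and $G\le B\le\bar Q\le B+CHZ^2\bar\gamma$ on pairs. With Lemma 6.3, every node therefore satisfies

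$$\bar V(s)-\bar Q(s,\pi(s))\le B(s)-G(s)+CHZ^2\bar\gamma\le CZ^3\bar\gamma. \tag{12}$$

The difference $G(s_1)-V(s_1)$ is the expected value of $\bar Q-Q$ at the first unsaturated pair of the episode, counted as zero if there is none. For a pair $x$ at depth $h$,

$$\bar Q(x)-Q(x)=\mathbb E\Big[\sum_{h'\ge h}\xi(x_{h'})+\sum_{h'>h}\big(\bar V(s_{h'})-\bar Q(x_{h'})\big)\,\Big|\,x_h=x\Big].$$

The saturated terms of the first sum and all terms of the second total at most $CZ^4\bar\gamma$, by (12). An unsaturated pair is met with probability at most $\sum_{x\text{ unsaturated}}d_k(x)$, and these pairs have $\gamma(x)=\bar\gamma$. Adding $B(s_1)-G(s_1)\le15\omega(s_1)$ and using (11), we get

$$V^\dagger(s_1)-V(s_1)\le\sum_{x\text{ unsaturated}}d_k(x)\xi(x)+CZ^4\sum_xd_k(x)\gamma(x).$$

The first sum is bounded by (4). Since $\gamma(x)^2\le\ell_{n(x)}/n(x)$, the second sum is at most $\min\{H\bar\gamma,\sqrt{HU_k}\}$. This proves (6). □

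## C SUPPLEMENTARY RESULTS FOR SECTION 6.3

We prove Theorem 6.7 with two players. Any further players own no states.

### C.1 The games

Put $H'=\lfloor H/4\rfloor$, $J=\lfloor D/16\rfloor$, $W=2J+4$ and $\eta=32\epsilon/H'\le1/2$. The games have parameters $p>0$ and $\theta\ge0$. We take $p$ sufficiently small after fixing the learner and all other quantities, and $o(1)$ refers to $p\to0$.

There are four absorbing states, labelled $(e_1,e_2)\in\{0,1\}^2$. Such a state pays $e_i$ to player $i$ at each of the last $H'$ depths. All other rewards are zero. To *exit with $(y_1,y_2)$* means to move to an absorbing state with independent labels $e_i\sim\mathrm{Bernoulli}(y_i)$. **In this appendix, values and gaps are measured in units of $H'$.**

**The chain.** Nodes $u_J,c_J,\dots,u_1,c_1,u_0$ occupy consecutive depths. Player 1 owns the nodes $c_k$, and player 2 owns everything else. Put $t_k=p^{W2^{J-k}}$.

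| Node | Action | Outcome |
|---|---|---|
| $u_0$ | any | exit with $(1,\frac12)$ |
| $c_k$ | probe | exit with $(\frac12+\theta,0)$ |
| $c_k$ | pass | go to $u_{k-1}$ with probability $t_k$; otherwise exit with $(\frac12,1)$ |
| $u_k$ | enter | go to $c_k$ |
| $u_k$ | skip | go to each of $c_k$ and $u_{k-1}$ with probability $p$; otherwise exit with $(\frac12,\frac12)$ |

A move to $u_k$ that spans several depths waits in a corridor state reserved for $k$.

**The arms.** Player 2 first descends a deterministic binary tree with $2^g\in(S/8,S/4]$ leaves. At a leaf, at each of the next $H'$ depths, the player either waits or pulls one of $A-1$ *arms*. There are $M'=2^g(A-1)H'\ge SAH/128$ arms.

Arm $x$ has a sign vector $\zeta^x\in\{\pm1\}^J$. It leads to $u_k$ with probability $(1+\eta\zeta_k^x)/(2J)$ for $k=1,\dots,J$, and otherwise exits with $(\frac12,\frac34)$.

A player who waits throughout takes the *safe action*. It leads to each of $u_1,\dots,u_J$ with probability $1/(2J)$, and otherwise exits with $(\frac12,\frac34+\frac\eta8)$.

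Unused actions duplicate existing ones. Since transitions depend on depth, the chain needs only two states, and the total is at most $S/2+J+7\le S$. Place $u_J$ at depth $g+H'+3$. Then $u_0$ has depth $g+H'+3+2J\le H-H'$, so every exit is complete before rewards start. Both inequalities follow from the assumption on $D$.

For a tuple $\pi$, put $v_k=V_2^\pi(u_k)-\frac34\in[-1,1]$. The vector $v$ is a function of $\pi$ that depends on neither $\theta$ nor the signs. For player 2, the value of arm $x$ minus that of the safe action is

$$\frac{\eta}{2J}\langle\zeta^x,v\rangle-\frac\eta{16}. \tag{13}$$

### C.2 Accurate equilibria encode $\theta$

Call a tuple *coherent* if, for each $k$, it enters at $u_k$ exactly when it passes at $c_k$.

Every tuple reaches each of $u_1,\dots,u_J$ with probability at least $1/(4J)$. For player 2, skipping is worth between $\frac12-p$ and $\frac12+p$. Entering is worth at least $1-p$ against a pass, and $0$ against a probe. A deviation at one node gains its reach probability times the difference in action values. Hence:

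- an incoherent tuple has gap above $1/(16J)$;
- a coherent tuple executes a probe with probability at most $Jp$, since it reaches a probing node only through a skip.

For $\zeta\in\{\pm1\}^J$, define

$$j_k=\sum_{l\le k:\ \zeta_l=1}2^{J-l},\qquad \theta_\zeta=p^{W(j_J+1/2)}.$$

**Lemma C.1.** *Let $\theta=\theta_\zeta$, and suppose $x$ is the only arm with sign vector $\zeta$. For small $p$, every $p^{1/4}\theta$-NE pulls $x$.*

*Proof.* Such a tuple is coherent. Put $a_k=V_1^\pi(u_k)-\frac12$. We show by induction on $k$ that the tuple passes at $c_k$ exactly when $\zeta_k=1$, and that

$$\tfrac12p^{Wj_k+k}\le a_k\le p^{Wj_k}. \tag{14}$$

The bound holds for $a_0=\frac12$. At $c_k$, player 1 compares $\theta$ for probing with $t_ka_{k-1}$ for passing.

Suppose $\zeta_k=1$. Then $t_ka_{k-1}\ge\frac12p^{Wj_J+J}=\theta/(2p^2)$. The node $c_k$ is reached with probability at least $p/(4J)$. If the tuple probed, switching would gain at least

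$$\frac p{4J}\Big(\frac1{2p^2}-1\Big)\theta>p^{1/4}\theta.$$

So it passes and enters. Then $a_k=t_ka_{k-1}$, which satisfies (14).

Suppose $\zeta_k=-1$. Then $j_J+1\le j_{k-1}+2^{J-k}$, so $t_ka_{k-1}\le p^{W(j_J+1)}\le p\theta$. If the tuple passed, it would also enter, and switching would gain at least $(1-p)\theta/(4J)>p^{1/4}\theta$. So it probes and skips. Then $a_k=p\theta+pa_{k-1}$, which satisfies (14) because $\theta\le p^{Wj_k}$.

It follows that $|v_k-\zeta_k/4|\le p$ for all $k$. By (13), arm $x$ beats the safe action by at least $\eta/16-p$, and every other arm by at least $\eta/(4J)-p$. Both margins exceed $p^{1/4}\theta$. □

### C.3 Every arm is pulled often

Let $n=\lceil J/(1024\eta^2)\rceil$.

**Lemma C.2.** *Fix the signs, and suppose no other arm has the sign vector of $x$. In the game with $\theta=0$, the learner pulls $x$ at least $n$ times with probability at least $1-2\delta-o(1)$.*

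*Proof.* Compare with the game having the same signs and parameter $\theta=\theta_{\zeta^x}$. Put $K=\lceil p^{-3/4}\theta^{-2}\rceil$. Since $\theta$ is a fixed power of $p$, condition (7) gives

$$F(H'p^{1/4}\theta)\le p^{-1/2-o(1)}\theta^{-2}\le K-n.$$

By Lemma C.1, in that game the learner pulls $x$ at least $n$ times within $K$ episodes, with probability at least $1-\delta$.

Now consider the game with parameter $0$. With probability at least $1-\delta$, at most $F(H'/(16J))$ episodes are incoherent. This number does not depend on $p$. The coherent episodes among the first $K$ contain at most $JpK=O(p^{1/4}\theta^{-2})$ probes in expectation. Each episode contains at most one probe. By Markov's inequality, with probability at least $1-\delta-o(1)$, the first $K$ episodes contain at most $m=\lfloor p^{1/8}\theta^{-2}\rfloor$ probes.

The two games differ only in the outcomes of probes. By Pinsker's inequality, the first $m$ outcomes can be coupled to agree with probability $1-O(\theta\sqrt m)=1-o(1)$. Couple all other randomness identically. The two runs then agree for $K$ episodes with probability at least $1-\delta-o(1)$, and the claim follows. □

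There are finitely many sign configurations, so the $o(1)$ term is uniform over them.

### C.4 Proof of Theorem 6.7

Take $\theta=0$, and draw all sign vectors independently and uniformly. A given arm $x$ shares its vector with another arm with probability at most $SAH\,2^{-J}\le0.01$. By Lemma C.2 and $\delta\le1/4$, for small $p$ it is pulled at least $n$ times with probability at least $0.48$.

Call a pull of $x$ *lucky* if the tuple of that episode has $\langle\zeta^x,v\rangle\ge J/16$. By (13), any other pull has gap above $\eta/32$, which equals $\epsilon$ in the original units.

Fix $t\le n$, and let $\mathcal E$ be the event that the $t$-th pull of $x$ occurs and is lucky. This event depends on the outcomes of $x$ only through the first $t-1$ of them. Let $\mathbb Q$ be the law under which these outcomes are instead drawn with $\eta=0$. Under $\mathbb Q$, the tuple of the $t$-th pull is independent of $\zeta^x$. Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le e^{-J/512}$.

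For any signs, the $\chi^2$ divergence of one true outcome from its law under $\mathbb Q$ is at most $\eta^2/2+\eta^2/2$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal E)\le\sqrt{\mathbb Q(\mathcal E)(1+\eta^2)^{t-1}}\le e^{-J/2048}\le0.01.$$

Let $Y\le M'n$ count the unlucky pulls among the first $n$ pulls of each arm. The bounds above give $\mathbb EY\ge0.47M'n$. Each episode pulls at most one arm, so $Y\le L^\epsilon$. The Uniform-PAC guarantee holds for every choice of signs, and hence $\mathbb EY\le F(\epsilon)+M'n/4$. Therefore

$$F(\epsilon)\ge0.22\,M'n\ge c\,\frac{SAH\cdot J}{\eta^2}\ge c\,\frac{H^3SA\min\{S,H\}}{\epsilon^2}.\qquad□$$
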